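# Scale-Free Sampling: Optimal Stochastic-Gradient Inference without Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate free samplers are usually judged by how closely they match an optimally tuned algorithm. We show that they can do much better than this benchmark. We study stochastic gradient Langevin dynamics with a single geometric schedule of random step sizes, which does not depend on the target. For every log-concave target, and from any starting point, this algorithm reaches total variation error $\delta$ in $\tilde O(L^2\lambda/\delta^2)$ queries. Here $L^2$ bounds the second moment of the stochastic gradients, and $\lambda$ is the largest eigenvalue of the target covariance. The dimension and the initial distance otherwise enter only through logarithms. Earlier bounds contain either the full squared distance to the target or the initial divergence, and for isotropic targets they are larger by a factor of the dimension. We prove that order $L^2\lambda$ queries are necessary near every such target. For bounded gradients, we obtain the same complexity with polylogarithmic dependence on $\delta$. A proximal version requires no Lipschitz or smoothness condition, only gradient moments under the target.

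## 1. Introduction

Much of Bayesian computation amounts to drawing samples from a density on $\mathbb R^d$ of the form
$$\pi(x)\propto e^{-U(x)}.$$
For large datasets, one can typically afford only noisy estimates of $\nabla U$. The standard tool is then stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011), whose behaviour depends strongly on its learning rate.

Suppose that $U$ is convex, and that the stochastic gradients have second moment at most $L^2$. The best available choice of a constant learning rate gives a Kullback–Leibler (KL) error of order $LR/\sqrt T$ after $T$ iterations, where $R$ is the Wasserstein distance from the starting point to $\pi$ (Durmus et al., 2019). This choice depends on the unknown $R$.

Sharrock & Nemeth (2023) asked whether the learning rate can be removed, and proposed *coin sampling*, which is built on the coin betting method of Orabona & Pál (2016). They obtained a bound of the same form up to logarithms, for infinitely many particles and under a condition which they could not verify in general. Sharrock & Nemeth (2025) later matched the tuned rate using a schedule defined through the laws of the iterates.

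These works take the tuned bound as the ideal. We ask instead how many stochastic gradients a log-concave target really requires, and whether that number can be attained without tuning. Up to logarithms, the number is
$$L^2\lambda,\qquad \lambda=\|\mathrm{Cov}(\pi)\|_{\mathrm{op}},$$
and one schedule attains it for all targets. The table lists the queries needed for total variation error $\delta$, omitting logarithms. We write $\Delta=\log(1+\chi^2(\mu_0|\pi))$ for the divergence of the initial law.

| Result | Queries | Requirements |
|---|---|---|
| Durmus et al. (2019) | $L^2R^2/\delta^4$ | tuned learning rate |
| Sharrock & Nemeth (2025) | $L^2R^2/\delta^4$ | laws of the iterates |
| Chen et al. (2026) | $L^2R^2/\delta^2$, or $L^2\lambda(1+\Delta)$ | light tails, $L$ known |
| Corollary 3.4 | $L^2\lambda/\delta^2$ | no tuning |
| Corollary 3.6 | $L^2\lambda$ | bounded gradients, $L$ known |
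| Theorem 3.7 (lower bound) | $L^2\lambda$ | constant accuracy |

For an isotropic target, $\lambda=1$, whereas $R^2\ge d$, and $\Delta$ is generally of order $d$ or larger for a Gaussian initialisation. A polynomial dependence on the initial divergence is a standard feature of analyses under a Poincaré inequality (Vempala & Wibisono, 2019; Chewi et al., 2022). It is unavoidable for the Langevin diffusion itself (Mousavi-Hosseini et al., 2023). Our results show that, under convexity, an algorithm need not pay for it. Ou & Wang (2026) obtain tight stochastic-gradient bounds in fixed dimension. To our knowledge, matching bounds for general log-concave targets in high dimension are new.

Several of our ingredients have a history.

- Geometric step decay is classical for sharp optimisation problems (Goffin, 1977; Davis et al., 2019), and is known to adapt to noise (Li et al., 2021).
- Random query times appear in Shen & Lee (2019) and Kandasamy & Nagaraj (2024).
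- Stochastic proximal Langevin steps appear in Salim et al. (2019). We bound them as in the analysis of stochastic proximal point methods (Asi & Duchi, 2019; Khaled & Jin, 2023).
- Our proof steers an auxiliary diffusion towards the algorithm. This device is due to Arnaudon et al. (2006), and was developed for discretisations by Altschuler & Chewi (2024).
- Stability in $\chi^2$ under bounded drift errors was used, under a log-Sobolev inequality, by Lee et al. (2022).

The new observation is that, with our schedule, the steering force is equally small at every time scale, including those at which the steps are enormous.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance, and $\|\cdot\|_2$ for the norm of $L^2(\pi)$. Given a starting point $x_0$, let
$$R^2=\mathbb E_\pi|X-x_0|^2=\operatorname{tr}\mathrm{Cov}(\pi)+|\mathbb E_\pi X-x_0|^2 .$$
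For convex $h$, let $\mathrm{prox}_{\eta h}(x)=\arg\min_z\{\eta h(z)+\tfrac12|z-x|^2\}$. The letter $c$ denotes a positive universal constant, which may change between occurrences. The notation $\tilde O$ hides powers of the logarithms of $d$, of $1/\delta$, and of the problem parameters and their reciprocals.

### 2.2. The Langevin Diffusion

Let $P_t$ be the semigroup of $\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$; see App. A for non-differentiable $U$. The Poincaré constant $C_P$ is the least constant such that $\mathrm{Var}_\pi f\le C_P\,\mathbb E_\pi|\nabla f|^2$ for all smooth $f$. For functions of mean zero,
$$\|P_tf\|_2\le e^{-t/C_P}\|f\|_2. \tag{1}$$
For every log-concave $\pi$, one has
$$\lambda\le C_P\le c\,\lambda\log(d+1), \tag{2}$$
where the upper bound is due to Klartag (2023).

### 2.3. Why Small Learning Rates are Slow

Consider a one-dimensional Laplace target of variance $\lambda$, centred at a distance $R\gg\sqrt\lambda$ from $x_0$. The drift has size of order $\lambda^{-1/2}$, so the diffusion needs time of order $R\sqrt\lambda$ to arrive. The usual error bounds call for learning rates of order $L^{-2}$ or smaller, which leads to at least $L^2R\sqrt\lambda$ iterations. To do better, we will take steps which are far too large to sample accurately, and show that the resulting errors are later forgotten.

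## 3. Scale-Free Sampling for Bayesian Inference

### 3.1. Scale-Free Langevin Dynamics

We write $U=V+H$, where $H=\mathbb E[h]$ for a random convex function $h$. Either part may be zero. A *query* at $x$ returns a stochastic subgradient $g$ of $V$ at $x$, together with a fresh copy of $h$. We use $h$ only through one proximal step. The ordinary stochastic-gradient setting is $h=0$.

The algorithm keeps track of a remaining amount of diffusion time $\tau$. In each round it spends, on average, about a fraction $1/n$ of this amount, and uses $\tau/n$ as its step size.

> **Algorithm 1: Scale-Free Langevin Dynamics**
>
> **Input:** starting point $x_0$, rate $n>0$, range $\tau_0>\tau_1>0$.
>
> Set $x=x_0$ and $\tau=\tau_0$. Repeat:
>
> 1. Draw $E\sim\mathrm{Exp}(1)$ and $Z\sim\mathcal N(0,I)$. Set $\tau'=\tau e^{-E/n}$.
> 2. If $\tau'<\tau_1$, **output** $x+\sqrt{2\tau}\,Z$ and stop.
> 3. Set $x\leftarrow x+\sqrt{2(\tau-\tau')}\,Z$, and then $\tau\leftarrow\tau'$.
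> 4. Query $(g,h)$ at $x$. With $\eta=\tau/n$, set $x\leftarrow\mathrm{prox}_{\eta h}(x-\eta g)$.

Let $K=\log(\tau_0/\tau_1)$. The number of queries is Poisson with mean $T=nK$. We write $\mu$ for the law of the output.

### 3.2. Theoretical Results

**Assumption 3.1.** The functions $V$, $h$ and $H=\mathbb E[h]$ are finite and convex on $\mathbb R^d$, and $e^{-U}$ is integrable. Conditionally on the past, a query at $x$ satisfies $\mathbb E[g]\in\partial V(x)$, and $h$ has a fixed law.

**Assumption 3.2.** Conditionally on the past, $\mathbb E|g|^2\le L_1^2$. The function $\psi(x)=\mathbb E|\nabla h(x)|^2$ satisfies $\|\psi\|_2\le L_2^2$. We set $L^2=L_1^2+L_2^2$.

When $h=0$, these are the usual conditions for non-smooth SGLD. The condition on $h$ involves only an average under $\pi$, and imposes no uniform bound on its gradients.

**Theorem 3.3.** *Let Assumptions 3.1–3.2 hold, and let $K\ge1$. Define*
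$$\varepsilon^2=C_P\Big(\frac{L^2}{n}+\frac{R^2}{\tau_0^2}\Big).$$
*If $\varepsilon\le1$, then*
$$\mathrm{TV}(\mu,\pi)\le 2\varepsilon\sqrt{\log(e/\varepsilon)}+96K\varepsilon^2+2L\sqrt{\tau_1}.$$

*Proof.* See App. B.3. ∎

No input has to be matched to the target. Taking $\tau_0$ too large, or $\tau_1$ too small, affects only the logarithm $K$.

**Corollary 3.4.** *Let Assumptions 3.1–3.2 hold. For $T\ge3$ and $K\ge\log T$, run Alg. 1 with $n=T/K$, $\tau_0=e^{K/2}$ and $\tau_1=e^{-K/2}$. Then*
$$\mathrm{TV}(\mu,\pi)\le c\,KL\sqrt{\frac{C_P}{T}}+c\,\big(L+R\sqrt{C_P}\big)e^{-K/4}. \tag{3}$$

*Proof.* See App. B.4. ∎

By (2), a logarithmic $K$ gives accuracy $\delta$ with $T=\tilde O(L^2\lambda/\delta^2)$. With $K=\log^2T$, the algorithm has no inputs except $x_0$ and its budget. The last term in (3) then decays faster than any power of $T$. In stochastic convex optimisation, by contrast, joint uncertainty about the gradient bound and the initial distance has a polynomial price (Carmon & Hinder, 2024).

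For bounded gradients, the algorithm also produces a warm start, up to an exponentially small error.

**Theorem 3.5.** *Let Assumption 3.1 hold with $h=0$. Suppose that $|g|\le L$ almost surely, and that $n\ge1$. Then there is a law $\mu'$ with $\chi^2(\mu'|\pi)\le1$ and*
$$\mathrm{TV}(\mu,\mu')\le(3+K)\exp\Big(-\frac{n}{256L^2C_P}\Big)+\frac{nR^2}{8L^2\tau_0^2}+2L\sqrt{\tau_1}.$$

*Proof.* See App. B.5. ∎

**Corollary 3.6.** *In the setting of Theorem 3.5, suppose also that $U$ is differentiable, and that $L$ is known. Then, from any starting point, total variation error $\delta$ can be attained with $\tilde O(L^2\lambda)$ queries. The dependence on $1/\delta$ and on $R$ is polylogarithmic.*

*Proof.* See App. B.5. ∎

The factor $L^2\lambda$ cannot be improved near any target, and the logarithm of $R$ cannot be removed.

**Theorem 3.7.** *There is a universal constant $c_0>0$ with the following properties.*

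*(i) Take any instance satisfying Assumptions 3.1–3.2 with $h=0$. There is a log-concave exponential tilt $\pi'$ of $\pi$ with $\|\mathrm{Cov}(\pi')\|_{\mathrm{op}}\le\lambda/c_0$, and there are oracles for $\pi$ and $\pi'$ with second moments at most $4L^2$, such that every algorithm making at most $c_0L^2\lambda$ queries in expectation has error at least $c_0$ on one of the two instances. If $|g|\le L$, both oracles are bounded by $2L$.*

*(ii) Let $d=1$, $L^2\lambda\ge2$ and $R\ge\sqrt\lambda/c_0$. Suppose an algorithm has error at most $1/10$ on every log-concave target with variance $\lambda$, $\mathbb E_\pi X^2\le R^2$ and $|g|\le L$. Then, on some such instance, it makes at least $c_0L^2\lambda\log(R/\sqrt\lambda)$ queries in expectation.*

*Proof.* See App. B.6. ∎

The upper bounds rest on the following argument. We start an exact Langevin diffusion $X$ from $\pi$, drive it with the same Brownian motion as the algorithm, and pull it towards the iterate $x$ with the force $u=2(x-X)/\tau$. Convexity keeps $|x-X|$ of order $\tau L/\sqrt n$. The two processes may be very far apart at first, but the force is of order $L/\sqrt n$ throughout. A force smaller than $c/\sqrt{C_P}$ cannot move the law of $X$ far from $\pi$, however long it acts. As $\tau$ becomes small, the two processes meet.

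### 3.3. Practical Implementation

Each iteration costs the same as an SGLD iteration, plus one proximal step if $h\ne0$. Our analysis assumes exact arithmetic. In floating point, one would choose $\tau_0$ and $\tau_1$ from crude upper bounds on $R\sqrt{C_P}$ and $L$. Overestimating these by a factor $M$ adds $O(\log M)$ to $K$.

When $h$ is smooth, the proximal step can be made explicit, provided that the largest step is capped.

**Proposition 3.8.** *Suppose that $V=0$, that each $h$ has a $\beta$-Lipschitz gradient, and that $\tau_0\le n/\beta$. Then Theorem 3.3 also holds when Step 4 is replaced by $x\leftarrow x-\eta\nabla h(x)$.*

*Proof.* See App. B.7. ∎

## 4. Examples

### 4.1. Bayesian Logistic Regression

Let $V(x)=\sum_{i=1}^N\log(1+e^{-y_i\langle a_i,x\rangle})$, with $y_i=\pm1$ and $|a_i|\le A$. Let $h(x)=\alpha|x|^2/2$, whose proximal map is a rescaling. Using one datum per query gives $L_1=NA$.

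The identity $\mathbb E_\pi\langle X,\nabla U(X)\rangle=d$ implies $\alpha^2\mathbb E_\pi|X|^2\le2\alpha d+L_1^2$. By the moment comparison in App. A, we may therefore take $L_2^2=c(\alpha d+L_1^2)$. Since $\lambda\le1/\alpha$, Corollary 3.4 gives
$$T=\tilde O\big((N^2A^2\lambda+d)/\delta^2\big).$$
This bound involves the posterior variance $\lambda$. Bounds based on strong convexity involve the prior variance $1/\alpha$, which does not shrink with $N$.

### 4.2. Generalised Linear Models

Let $V=0$ and $h(x)=N\ell_i(\langle a_i,x\rangle)+\alpha|x|^2/2$, where $i$ is uniform and each $\ell_i$ is convex. The proximal step reduces to a scalar equation. Corollary 3.4 then applies with $L^2=\|\psi\|_2$, which is a posterior moment of the mini-batch gradients. This includes Poisson regression, whose gradients grow exponentially.

### 4.3. Smooth Targets

In the setting of Proposition 3.8, suppose that $\mathbb E|\nabla h(x)-\nabla U(x)|^2\le\sigma^2$ for all $x$, and that we start from a mode. App. B.7 shows that we may take $L^2=\beta(d+1)+\sigma^2$, and that $R^2\le d(d+3)\lambda$. Accuracy $\delta$ is then attained with
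$$T=\tilde O\big((\beta d+\sigma^2)\lambda/\delta^2\big)$$
stochastic gradients. No strong convexity is required. At constant accuracy, the corresponding bound in Chen et al. (2026, Theorem 3.4) is $\tilde O((\beta\sqrt d+\sigma^2)\lambda\Delta)$. When $\Delta$ is of order $d$, we save a factor $\sqrt d$ in the first term, and a factor $d$ in the second.

## 5. Discussion

We have determined, up to logarithms, the number of stochastic gradients needed to sample from a log-concave target at constant accuracy, given a bound on their second moment. For bounded gradients, the same holds at high accuracy. At constant accuracy, the optimal complexity requires neither a tuned learning rate nor a warm start.

Our algorithm injects noise, and our results do not address the convergence of the deterministic coin sampling algorithms. We have not carried out numerical experiments. Two theoretical questions remain. Under a second moment condition alone, our dependence on the accuracy is $\delta^{-2}$, while the known lower bound is $\delta^{-1}$ (Chen et al., 2026). In addition, if $\mathrm{Cov}(\pi)$ were known, a change of variables would replace $L^2\lambda$ by $\sup_x\mathbb E\langle g,\mathrm{Cov}(\pi)g\rangle$. We do not know whether this can be attained without being given the preconditioner.

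## A. Background

**Convex potentials.** For finite convex $U$, the inclusion $\mathrm dX\in-\partial U(X)\,\mathrm dt+\sqrt2\,\mathrm dB$ has a pathwise unique strong solution. This remains true after adding an adapted, locally bounded drift which is Lipschitz in $X$ (Cépa, 1998). The semigroup $P_t$ is symmetric on $L^2(\pi)$, with Dirichlet form $\mathbb E_\pi|\nabla f|^2$ (Ambrosio et al., 2009). This gives (1).

By Fubini's theorem, at Lebesgue-almost every point, the functions $V$, $H$ and almost every $h$ are differentiable, and $\nabla H=\mathbb E\nabla h$. The auxiliary process below has a density at every time. We may therefore use these gradients along it, inside time integrals.

**Log-concave moments.** If $Y$ is a real log-concave variable with mean zero and variance one, then $\mathbb P(|Y|>t)\le e^{1-t}$. For a log-concave vector, $(\mathbb E|X|^4)^{1/2}\le c\,\mathbb E|X|^2$ (Lovász & Vempala, 2007).

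**An elementary bound.** Under Assumptions 3.1–3.2, for almost every $x$,
$$|\nabla U(x)|^2\le m(x):=2L_1^2+2\psi(x).$$
Thus $\mathbb E_\pi|\nabla U|^2\le2L^2$. Integration by parts gives $\mathbb E_\pi[(X_1-\mathbb EX_1)\partial_1U(X)]=1$. By the Cauchy–Schwarz inequality,
$$1\le2L^2\lambda\le2L^2C_P. \tag{4}$$

## B. Theoretical Results

Throughout, we set $b=(32C_P)^{-1/2}$. By (4), $b\le L/4$.

### B.1. Stability under a Bounded Force

**Lemma B.1.** *Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$, and let $u$ be progressively measurable with $|u_t|\le2b$. Suppose that $X_0\sim\pi$ and*
$$\mathrm dX_t\in(-\partial U(X_t)+u_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{5}$$
*Then the law $\nu_t$ of $X_t$ satisfies $\chi^2(\nu_t|\pi)\le1$ for every $t$. Moreover,*
$$\mathrm{KL}(\nu_{t+r}\,|\,\nu_tP_r)\le\frac14\int_t^{t+r}\mathbb E|u_v|^2\,\mathrm dv. \tag{6}$$

*Proof.* Fix $t$ and $r$. Define a probability measure $\mathbb Q$ by
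$$D:=\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\exp\Big(\frac1{\sqrt2}\int_t^{t+r}\langle u,\mathrm dB\rangle+\frac14\int_t^{t+r}|u|^2\Big).$$
The two measures agree on $\mathcal F_t$. By Girsanov's theorem and pathwise uniqueness, the conditional law of $X_{t+r}$ given $\mathcal F_t$ under $\mathbb Q$ is $P_r(X_t,\cdot)$. Since $\mathbb E\log D=\frac14\mathbb E\int|u|^2$, the data processing inequality gives (6).

Now let $r\le C_P$. The variable $D$ is an exponential $\mathbb P$-martingale multiplied by $\exp(\frac12\int|u|^2)$. Hence
$$\mathbb E_{\mathbb Q}[D^2\mid\mathcal F_t]=\mathbb E[D\mid\mathcal F_t]\le e^{2b^2r}\le e^{1/16}.$$
Set $a_0=(e^{1/16}-1)^{1/2}<0.26$. For bounded $f$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[f(X_{t+r})\mid\mathcal F_t]-P_rf(X_t)\big|=\big|\mathbb E_{\mathbb Q}[(D-1)f(X_{t+r})\mid\mathcal F_t]\big|\le a_0\sqrt{P_r(f^2)(X_t)}.$$

Write $\chi_t=\chi^2(\nu_t|\pi)^{1/2}$. By the Cauchy–Schwarz inequality and the invariance of $\pi$, the expectation of the right-hand side is at most $a_0(1+\chi_t^2)^{1/2}\|f\|_2$. If $f$ has mean zero under $\pi$, then (1) gives $|\mathbb EP_rf(X_t)|\le\chi_te^{-r/C_P}\|f\|_2$. Taking the supremum over such $f$ with $\|f\|_2\le 1$, we obtain
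$$\chi_{t+r}\le e^{-r/C_P}\chi_t+a_0\sqrt{1+\chi_t^2}.$$

Since $\chi_0=0$, we have $\chi_t\le a_0$ on $[0,C_P]$. If $\chi_t\le1$, then $\chi_{t+C_P}\le e^{-1}+a_0\sqrt2<1$. The claim follows by induction. ∎

### B.2. The Coupling

We first describe Alg. 1 in continuous time. Let $t_1=\tau_0-\tau_1$. For $t\in[0,t_1]$, set
$$\tau=\tau_0-t,\qquad s=\log(\tau_0/\tau)\in[0,K],$$
so that $\mathrm dt=\tau\,\mathrm ds$. We index processes by either clock.

In the clock $s$, queries occur at the points of a Poisson process of rate $n$. Between queries, $\mathrm dx=\sqrt2\,\mathrm dB_t$. At a query, $x$ jumps according to Step 4. The output has the law of $x_{t_1}+\sqrt{2\tau_1}Z$, where $Z$ is an independent standard Gaussian vector.

Draw $X_0\sim\pi$ independently of the algorithm. Let $X$ solve (5), with the same Brownian motion, where
$$y=\frac{x-X}{\tau},\qquad S=\inf\{s\in[0,K]:|y_s|>b\},\qquad u=2y\,\mathbb 1_{\{s<S\}},$$
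and $\inf\emptyset=\infty$. That is, we solve the equation with the Lipschitz force $2(x-X)/\tau$ until $S$, and without a force afterwards. Since $|u|\le2b$, Lemma B.1 applies. At every time, therefore,
$$\mathbb E\,m(X)\le2L_1^2+2\sqrt2\,\|\psi\|_2\le3L^2. \tag{7}$$

The Brownian terms cancel in $x-X$. Between queries and before $S$, we thus have
$$\frac{\mathrm dy}{\mathrm ds}=\nabla U(X)-u+y=\nabla U(X)-y. \tag{8}$$

**Lemma B.2.** *Under the assumptions of Theorem 3.3, for every $s\in[0,K]$,*
$$\mathbb P(S\le K)\le96K\varepsilon^2,\qquad \mathbb E\big[|y_s|^2\mathbb 1_{\{s<S\}}\big]\le\frac{3\varepsilon^2}{2C_P}.$$

*Proof.* Proximal maps are non-expansive, and $X=\mathrm{prox}_{\eta h}(X+\eta\nabla h(X))$. Since $\eta=\tau/n$, a query changes $y$ to a value $y^+$ such that
$$|y^+|\le\Big|y-\frac{g+\nabla h(X)}{n}\Big|.$$
Let $\bar g\in\partial V(x)$ be the conditional mean of $g$. Averaging over the query gives
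$$n\,\mathbb E\big[|y^+|^2-|y|^2\big]\le-2\langle y,\bar g+\nabla H(X)\rangle+\frac{m(X)}n.$$
We add the contribution of (8). Before $S$, the compensated drift of $|y|^2$ in the clock $s$ is at most
$$-2|y|^2-2\langle y,\bar g-\nabla V(X)\rangle+\frac{m(X)}n\le-2|y|^2+\frac{m(X)}n. \tag{9}$$
The last inequality holds because $\partial V$ is monotone, and $y$ is a positive multiple of $x-X$.

All terms are integrable up to $S\wedge K$, by (7) and the fact that $|y|\le b$ before $S$. Taking expectations,
$$\mathbb E|y_{S\wedge K}|^2\le\frac{R^2}{\tau_0^2}+\frac{3L^2K}{n}\le\frac{3K\varepsilon^2}{C_P}.$$
On $\{S\le K\}$, right-continuity gives $|y_S|\ge b$. Markov's inequality proves the first claim.

Applying (9) to $e^{2s}|y_s|^2$ instead gives
$$\mathbb E\big[e^{2(s\wedge S)}|y_{s\wedge S}|^2\big]\le\frac{R^2}{\tau_0^2}+\frac{3L^2}{2n}e^{2s}.$$
Restricting to $\{s<S\}$ and dividing by $e^{2s}$ proves the second claim. ∎

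We also need to compare the two processes after the final Gaussian step. Let $\tilde\mu$ be the law of $X_{t_1}+\sqrt{2\tau_1}Z$. On $\{S>K\}$, we have $|x_{t_1}-X_{t_1}|\le b\tau_1$. Two Gaussians with covariance $2\tau_1I$, whose means are this close, are within $b\sqrt{\tau_1}$ in total variation. Hence
$$\mathrm{TV}(\mu,\tilde\mu)\le\mathbb P(S\le K)+L\sqrt{\tau_1}. \tag{10}$$

### B.3. Theorem 3.3

*Proof.* Let $r=\min\{t_1,\,C_P\log(e/\varepsilon)\}$. By Lemma B.2, $\mathbb E|u_t|^2\le6\varepsilon^2/C_P$ at all times. Combining (6) with Pinsker's inequality gives
$$\mathrm{TV}(\nu_{t_1},\nu_{t_1-r}P_r)\le\varepsilon\sqrt{\log(e/\varepsilon)}.$$
If $r=t_1$, then $\nu_{t_1-r}P_r=\pi$. Otherwise, Lemma B.1 and (1) give $\mathrm{TV}(\nu_{t_1-r}P_r,\pi)\le\frac12e^{-r/C_P}\le\varepsilon$. In both cases,
$$\mathrm{TV}(\nu_{t_1},\pi)\le2\varepsilon\sqrt{\log(e/\varepsilon)}.$$

Translating $\pi$ by a vector $v$ changes it by at most $\frac12\mathbb E_\pi|\langle\nabla U,v\rangle|$ in total variation. We average over $v=\sqrt{2\tau_1}Z$, and use $\mathbb E_\pi|\nabla U|^2\le2L^2$. This shows that the final Gaussian step changes $\pi$ by at most $L\sqrt{\tau_1}$. Therefore
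$$\mathrm{TV}(\tilde\mu,\pi)\le\mathrm{TV}(\nu_{t_1},\pi)+L\sqrt{\tau_1}.$$
The result follows from (10) and Lemma B.2. ∎

### B.4. Corollary 3.4

*Proof.* For these inputs,
$$\sqrt K\,\varepsilon\le KL\sqrt{C_P/T}+R\sqrt{C_PK}\,e^{-K/2},$$
which is bounded by the right-hand side of (3). If $\sqrt K\varepsilon>1$, there is nothing to prove. Otherwise, $K\varepsilon^2\le\sqrt K\varepsilon$. By (4), we also have $\varepsilon^2\ge1/(2T)$, and so $\log(e/\varepsilon)\le2K$. Theorem 3.3 now gives $\mathrm{TV}(\mu,\pi)\le c\sqrt K\varepsilon+2Le^{-K/4}$. ∎

### B.5. Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* We use the coupling of App. B.2. Set $a=n/(8L^2)$ and $\Phi=\exp(a|y|^2)$. A query multiplies $\Phi$ by $e^q$, where
$$q=a\Big(-\frac{2\langle y,g\rangle}{n}+\frac{|g|^2}{n^2}\Big).$$
Before $S$, we have $|y|\le b\le L$. Thus $|q|\le3/8$, and $e^q-1\le q+q^2$. Moreover,
$$n\,\mathbb Eq\le-2a\langle y,\bar g\rangle+\frac18,\qquad nq^2\le na^2\Big(\frac{8L^2|y|^2}{n^2}+\frac{2L^4}{n^4}\Big)\le a|y|^2+\frac1{32}.$$
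By (8) and monotonicity, the compensated drift of $\Phi$ before $S$ is at most
$$\Phi\Big(-2a\langle y,\bar g-\nabla U(X)\rangle-a|y|^2+\frac14\Big)\le\sup_{z\ge0}e^z\Big(\frac14-z\Big)=\frac14.$$

Let $\mathcal E=\{a|y_0|^2\le1\}$, an event determined at time zero. Then $\mathbb E[\Phi_{S\wedge K}\mathbb 1_{\mathcal E}]\le e+K/4$. Two applications of Markov's inequality give
$$\mathbb P(S\le K)\le(3+K)e^{-ab^2}+\frac{aR^2}{\tau_0^2},\qquad ab^2=\frac n{256L^2C_P}.$$

Take $\mu'=\nu_{t_1}P_{\tau_1}$. Lemma B.1 and (1) give $\chi^2(\mu'|\pi)\le1$. Since $|\nabla U|\le L$, Girsanov's theorem gives $\mathrm{KL}(\mu'|\tilde\mu)\le L^2\tau_1/4$. Thus $\mathrm{TV}(\mu',\tilde\mu)\le L\sqrt{\tau_1}$, and the result follows from (10). ∎

*Proof of Corollary 3.6.* We use the following case of Chen et al. (2026, Theorem 3.4(2) and Remark 5). Suppose that the stochastic gradients are bounded by $L$, and that the initial law satisfies $\log(1+\chi^2(\mu_0|\pi))\le\Delta$. Then their proximal sampler attains error $\delta$ with $\tilde O(L^2C_P(\Delta+\log(1/\delta)))$ queries.

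Choose
$$n=cL^2C_P\log\frac{3+K}{\delta},\qquad \tau_0\ge\frac{R}{L}\sqrt{\frac n\delta},\qquad \tau_1\le\frac{\delta^2}{256L^2}.$$
These conditions can be met with a logarithmic $K$. By Theorem 3.5, after $\tilde O(L^2C_P)$ queries the output of Alg. 1 is within $\delta/2$ of a law with $\Delta\le\log2$. We run their sampler from this output, with accuracy $\delta/2$. The data processing inequality and (2) complete the proof. ∎

### B.6. Theorem 3.7

*Proof of (i).* Let $v$ be a unit top eigenvector of $\mathrm{Cov}(\pi)$, and let $Y=\langle v,X-\mathbb E_\pi X\rangle/\sqrt\lambda$. For a small universal constant $\theta>0$, define
$$\frac{\mathrm d\pi'}{\mathrm d\pi}=\frac{e^{\theta Y}}{\mathbb E_\pi e^{\theta Y}}.$$
The tail bound in App. A implies that, uniformly over $\pi$,
$$\mathrm{TV}(\pi,\pi')=\tfrac\theta2\,\mathbb E|Y|+O(\theta^2),\qquad \mathbb E|Y|\ge(\mathbb EY^4)^{-1/2}\ge c.$$
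We fix $\theta\le1/2$ such that $\mathrm{TV}(\pi,\pi')\ge c_1\theta$, for a universal $c_1>0$, and such that $\|\mathrm d\pi'/\mathrm d\pi\|_2\le2$. For every unit vector $w$, we then have
$$\mathrm{Var}_{\pi'}\langle w,X\rangle\le2\big(\mathbb E_\pi\langle w,X-\mathbb E_\pi X\rangle^4\big)^{1/2}\le c\lambda.$$

Since $|\nabla U|\le L$, the proof of (4) gives $L^2\lambda\ge1$. Thus $p=\theta/(L\sqrt\lambda)\le1/2$. Both new oracles return $g-L\zeta v$, where $\zeta\in\{-1,1\}$ is an independent coin. We take $\mathbb E\zeta=0$ for $\pi$, and $\mathbb E\zeta=p$ for $\pi'$. These oracles are unbiased, and satisfy the stated bounds.

The KL divergence from the fair coin to the biased coin is $-\frac12\log(1-p^2)\le p^2$. Suppose that the algorithm makes at most $T$ queries in expectation. By the chain rule and Pinsker's inequality, its two output laws are within $p\sqrt{T/2}$ in total variation. If $T\le c_1^2L^2\lambda/2$, this is at most $c_1\theta/2$. One of the two errors is then at least $c_1\theta/4$. ∎

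*Proof of (ii).* Set $r=\sqrt{\lambda/2}$ and $M=\lfloor R/(20r)\rfloor$. Consider the potentials
$$U_j(x)=|x-10jr|/r,\qquad j=1,\dots,M.$$
Each target has variance $\lambda$, and second moment at most $R^2$. Since $rL\ge1$, there is an oracle with values $\pm L$ whose mean is a subgradient of $U_j$. Each response has KL divergence at most $1/(rL)^2$ relative to a fair coin.

Choose $j$ uniformly. If the algorithm makes at most $T$ queries in expectation, the mutual information between $j$ and its output is at most $T/(rL)^2=2T/(L^2\lambda)$. An output with error at most $1/10$ lies within $5r$ of $10jr$ with probability at least $0.9-e^{-5}>0.89$, and then identifies $j$. Fano's inequality gives
$$\frac{2T}{L^2\lambda}\ge0.89\log M-\log2,$$
which proves the claim for sufficiently small $c_0$. ∎

### B.7. Smooth Targets

*Proof of Proposition 3.8.* Only the derivation of (9) changes. A query now gives $y^+=y-\nabla h(x)/n$. The gradient of a smooth convex function is co-coercive, so
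$$\mathbb E|\nabla h(x)|^2\le2\psi(X)+2\beta\tau\,\langle y,\nabla U(x)-\nabla U(X)\rangle.$$
The compensated drift of $|y|^2$ is therefore at most
$$-2|y|^2-2\Big(1-\frac{\beta\tau}n\Big)\langle y,\nabla U(x)-\nabla U(X)\rangle+\frac{2\psi(X)}n.$$
Since $\beta\tau\le n$, this is bounded by the right-hand side of (9). ∎

*The bounds used in Sec. 4.3.* We have $0\preceq\nabla^2U\preceq\beta I$ almost everywhere. Integration by parts gives
$$\mathbb E_\pi|\nabla U|^2\le\beta d,\qquad \mathbb E_\pi|\nabla U|^4\le\beta(d+2)\,\mathbb E_\pi|\nabla U|^2.$$
Since $\psi\le|\nabla U|^2+\sigma^2$, it follows that $\|\psi\|_2\le\beta(d+1)+\sigma^2$.

Let $x_0$ be a mode, and let $w$ be a unit vector. Set $Y=\langle w,X-x_0\rangle$ and $G=\langle X-x_0,\nabla U(X)\rangle\ge0$. Integration by parts gives $\mathbb E_\pi[GY^k]=(d+k)\mathbb E_\pi Y^k$ for $k=0,1,2$. By the Cauchy–Schwarz inequality,
$$(d+1)^2(\mathbb EY)^2\le d(d+2)\,\mathbb EY^2.$$
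Hence $(\mathbb EY)^2\le d(d+2)\lambda$, and so $R^2\le d(d+3)\lambda$.

Finally, for $\varepsilon_0\in(0,1)$, choose
$$\tau_0=\frac{\sqrt{2d(d+3)\lambda C_P}}{\varepsilon_0},\qquad n=\max\Big\{\frac{2L^2C_P}{\varepsilon_0^2},\ \beta\tau_0\Big\},\qquad \tau_1=\frac{\delta^2}{16L^2}.$$
Then Proposition 3.8 applies, with $\varepsilon\le\varepsilon_0$. Taking $\varepsilon_0$ equal to $\delta$ divided by a logarithmic factor gives error at most $\delta$. By (2), the expected number of queries is $nK=\tilde O((\beta d+\sigma^2)\lambda/\delta^2)$. ∎
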